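\documentclass[onecolumn]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\TAP}{\mathrm{TAP}}

\begin{document}
\title{Large Deviations of the Sherrington-Kirkpatrick Free Energy\\ with Non-Gaussian Couplings: the Threshold $2/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far the Gaussian large deviations of the Sherrington-Kirkpatrick free energy, below its typical value, extend to other couplings. For i.i.d.\ couplings of mean zero and variance one, at any temperature and in any uniform field, we compute the exponential rate of these deviations (as an upper limit in general, as a limit for regular tails). The rate is the Gaussian one at every level if and only if $\E\exp(c|J|^{2/3})$ is finite for every $c$. In zero field and for $T\le T_c$, it is the Gaussian one near the typical value if and only if this average is finite for some $c>0$. The answer involves the Gaussian rate at levels that the moments of the partition function do not determine. We obtain it, at every positive temperature and in every field, from a min-max of the replica-symmetric functional. In zero field it is the Legendre transform of the moment exponents exactly when $T\le T_c$.
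\end{abstract}

\maketitle

The typical free energy of a mean-field spin glass depends on the law of the couplings only through its first two moments \cite{CH,Cha}. Rare samples may be more sensitive, and one would like to know for which laws a Gaussian computation of their probability remains correct. The answer is not obvious, for three reasons:
\begin{itemize}
\item The Gaussian computation starts from the moments of the partition function. All positive moments are infinite once the couplings have tails heavier than exponential.
\item In the spherical model the ground state is the top eigenvalue of a random matrix. There a tail $\exp(-|J|^\alpha)$ with any $\alpha<2$ already changes the speed of the large deviations \cite{Aug}.
\item Even for Gaussian couplings, the moments give only the convex envelope of the rate function.
\end{itemize}

We consider the Sherrington-Kirkpatrick (SK) model,
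\beq
F_N=\frac1N\ln Z,\qquad Z=\sum_{\sigma\in\{-1,1\}^N}\exp\Big(\frac{\beta}{\sqrt N}\sum_{i<j}J_{ij}\sigma_i\sigma_j+h\sum_i\sigma_i\Big),
\eeq
where $\beta=1/T>0$, $h$ is real, and the $J_{ij}$ are independent copies of a variable $J$ with $\E J=0$ and $\E J^2=1$. In zero field $T_c=1$. By $T=0$ we mean that $\ln\sum\exp$ is replaced by the maximum, and $\beta$ then only fixes the unit of energy. Let $f_0$ be the limit of $F_N$ in probability. Since the physical free energy is $-F_N/\beta$, we are interested in the event $F_N\ge f$ with $f>f_0$. For \emph{Gaussian} couplings we write
\beq
I(f)=-\lim_{N\to\infty}\frac1N\ln\Prob(F_N\ge f)\quad(f>f_0),\qquad \Lambda(n)=\lim_{N\to\infty}\frac1N\ln\E e^{nNF_N},
\label{defI}
\eeq
and we set $I(f)=0$ for $f\le f_0$. Gaussian concentration gives $I(f_0+x)\ge x^2/\beta^2$ for $x>0$.

Parisi and Rizzo \cite{PR1}, extending a computation of Kondor \cite{Kon}, evaluated $\Lambda(n)$, which is $-\beta n\Phi(n)$ in their notation. They identified their sample complexity $-I$ by means of the Legendre transform $\Lambda^*(f)=\sup_{n\ge0}[nf-\Lambda(n)]$, and found $I(f_0+x)\sim{\rm const}\cdot x^{6/5}$ in zero field below $T_c$. They later noticed that above $T_c$ the function $\Lambda$ has a corner, and proposed that the sample complexity is $-\infty$ in the corresponding window of free energies \cite{PR2}.

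On the rigorous side, Talagrand \cite{Tal} obtained $\Lambda(n)$ for all $n>0$. This gives $I(f)$ below the level $\Lambda'(1)$, which is the range treated in \cite{Bou,Pei}. More recently Aronow and Lopatto \cite{AL} proved the exponent $6/5$, including at $T=0$, and Pei \cite{Pei} proved the predicted prefactor for $0<T<T_c$. At $T=0$, Chen, Guionnet, Ko, Lacroix-A-Chez-Toine and Mourrat \cite[Theorem 1.2]{CGKLM} proved that in every field the limit $I(f)$ exists and equals the finite convex function $\Lambda^*(f)$. Our statements at $T=0$ use their theorem. All these large deviation results are for Gaussian couplings.

In this letter we find the exact class of couplings for which the Gaussian answer holds, and the rate that replaces it outside this class. For $0<\alpha\le2/3$ define
\beq
\kappa_\alpha=\liminf_{t\to\infty}\frac{-\ln\Prob(|J|>t)}{t^\alpha}=\sup\{c\ge0:\E e^{c|J|^\alpha}<\infty\},\qquad \kappa=\kappa_{2/3}.
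\label{kappa}
\eeq

\medskip\noindent
{\bf (I)} {\it For every law of $J$ with mean zero and variance one, every $T\ge0$, every $h$ and every $x>0$,
\beq
\limsup_{N\to\infty}\frac1N\ln\Prob(F_N\ge f_0+x)=-\min_{0\le y\le x}\Big[I(f_0+x-y)+\kappa\,(y/\beta)^{2/3}\Big],
\label{main}
\eeq
with the convention $\infty\cdot0=0$. For $0<\alpha<2/3$,
\beq
\limsup_{N\to\infty}N^{-3\alpha/2}\ln\Prob(F_N\ge f_0+x)=-\kappa_\alpha\,(x/\beta)^{\alpha}.
\label{heavy}
\eeq
Each upper limit is a limit if the corresponding lower limit in (\ref{kappa}) is a limit. The one in (\ref{main}) is also a limit whenever $y=0$ is a minimizer.}
\medskip

The variable $y$ is the part of the deviation supplied by a single bond of size $N^{3/2}y/\beta$. The exponent and the form of (\ref{main}) are those found by Nagaev \cite{Nag} for a sum of $N^2$ independent variables that deviates by $N^{3/2}$, with $I$ in place of a parabola.

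To use (\ref{main}) we need the Gaussian rate at all levels, and this is the harder part of the problem. With $z$ a standard Gaussian, the replica-symmetric functional is
\beq
L(n,q)=\ln\E\big[2\cosh(h+\beta\sqrt q\,z)\big]^n+\frac{n\beta^2}{4}\big[(1-q)^2-nq^2\big].
\eeq

\medskip\noindent
{\bf (II)} {\it Let the couplings be Gaussian, $T>0$ and $h$ arbitrary. Then $f_1=\Lambda'(1)$ exists, the limit $I(f)$ exists and is continuous for $f>f_0$, and
\beq
I(f)=\begin{cases}\displaystyle\max_{0\le n\le1}\,[nf-\Lambda(n)], & f_0<f\le f_1,\\[2mm]
\displaystyle\min_{0<q\le1}\ \max_{n\ge1}\,[nf-L(n,q)], & f>f_1.\end{cases}
\label{minmax}
\eeq}
\medskip

For $f>f_1$ the Legendre transform is the same expression with the two extremizations in the opposite order. In zero field we can say exactly when the order matters.

\medskip\noindent
{\bf (III)} {\it Let the couplings be Gaussian, $T>0$ and $h=0$. If $\beta\ge1$, then $I=\Lambda^*$ on $(f_0,\infty)$. If $\beta<1$, there are $n_c>1$ and $x_c>0$ such that $I(f_0+x)>\Lambda^*(f_0+x)=n_cx$ for $0<x<x_c$, while $I(f_0+x)=\Lambda^*(f_0+x)$ for $x\ge x_c$. In that case, as $x\downarrow0$,
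\beq
I(f_0+x)=I_0+\frac{(1-\beta^2)^{3/2}}{\beta^2}\sqrt x+O(x),\qquad I_0=\frac{\beta^{-2}-\beta^2}{4}+\ln\beta>0 .
\label{jump}
\eeq}
\medskip

The function (\ref{minmax}) is strictly increasing, so it is also the rate of small intervals around $f$. In the window of \cite{PR2} the sample complexity is therefore finite, and it differs from the Legendre transform. The jump $I_0$ coincides with the cost of moving the top eigenvalue of $J/\sqrt N$ to $\beta+1/\beta$ \cite{BDG}.

These statements have three consequences.
\begin{itemize}
\item {\it At any temperature and field, the Gaussian rate holds for all $x>0$ if and only if $\kappa=\infty$.} Indeed, for finite $\kappa$ and large $x$ the choice $y=x$ costs less than $x^2/\beta^2$. Tails $\exp(-|J|^\alpha)$ with $2/3<\alpha<1$ thus give exactly the Gaussian rate, although $\E Z^n=\infty$ for every $n>0$.
\item {\it For $h=0$ and $0\le T\le T_c$, the Gaussian rate holds on some interval $0<x<x_0$ if and only if $\kappa>0$.} Here $I$ is finite and convex, so it is locally Lipschitz, and for $\kappa>0$ and small $x$ the minimum in (\ref{main}) is at $y=0$. For $\kappa=0$ the minimum is zero. Below $T_c$, the condition $\kappa>0$ is therefore necessary and sufficient for the $6/5$ law of \cite{PR1,AL,Pei} for the rate function.
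\item {\it For $h=0$, $T>T_c$ and $\kappa<\infty$, the Gaussian rate fails for all small $x$.} By (\ref{jump}), the minimum is at $y=x$ as long as $\kappa(x/\beta)^{2/3}<I_0$.
\end{itemize}

We first derive (I) from the existence and continuity of the Gaussian rate. Fix $\alpha\le2/3$ and put $a_N=N^{3\alpha/2}$ and $\lambda=a_N/N\le1$. Suppose for the moment that $\kappa_\alpha>0$, and fix $0<c<\kappa_\alpha$. Call a bond large if $|J_{ij}|>\delta N^{3/2}$. Let $J^\circ$ be $J$ conditioned not to be large, and let $F^\circ$ and $F^G$ be the values of $F_N$ for couplings $J^\circ$ and for Gaussian couplings. We claim that for each $\varepsilon>0$, if $\delta$ is small enough, then for every $u$
\beq
\Prob(F^\circ\ge u)\le e^{o(a_N)}\big[\Prob(F^G\ge u-\varepsilon)+e^{-a_N/\varepsilon}\big],
\label{comp}
\eeq
and that the same holds with $F^\circ$ and $F^G$ exchanged.

The proof is a multiplicative form of the Lindeberg replacement used in \cite{Cha}. Let $T>0$, and take a smooth nondecreasing $g$ equal to $-1/\varepsilon$ below $u-\varepsilon$ and to $0$ above $u$. Fix all couplings but one, call that one $t$, and put $U(t)=\exp(a_Ng(F_N))$. Since $|\partial_t^kF_N|\le CN^{-1-k/2}$ for $k=1,2,3$, we have
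\beq
|U^{(k)}(t)|\le C\lambda N^{-k/2}\,U(0)\,e^{C\lambda|t|/\sqrt N},\qquad k=1,2,3,
\eeq
with $C$ independent of the other couplings and of $\delta$. The threshold comes from the inequality
\beq
\lambda|t|/\sqrt N\le\delta^{1-\alpha}|t|^\alpha\qquad\text{for }|t|\le\delta N^{3/2}.
\eeq
Choose $\delta$ with $C\delta^{1-\alpha}<c$. The first two moments of $J^\circ$ differ from $0$ and $1$ by less than any power of $1/N$. Taylor's formula then shows that both $\E U(J^\circ)$ and $\E U(z)$ equal $U(0)+U''(0)/2+O(\lambda N^{-3/2})U(0)$. Their ratio is $1+O(\lambda N^{-3/2})$, uniformly in the other couplings. Replacing all couplings one at a time changes $\E\exp(a_Ng(F_N))$ by a factor $\exp O(a_N/\sqrt N)$. This average lies between $\Prob(F_N\ge u)$ and $\Prob(F_N\ge u-\varepsilon)+e^{-a_N/\varepsilon}$, which proves the claim. At $T=0$ we first replace the maximum by $b^{-1}\ln\sum\exp(b\,\cdot)$ with $b$ large and fixed, which changes $F_N$ by at most $(\ln2)/b$.

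For the upper bounds in (I) we may assume $\kappa_\alpha>0$. Let $f=f_0+x$, and let $B$ be $\beta N^{-3/2}$ times the sum of $|J_{ij}|$ over the large bonds. Deleting these bonds changes $F_N$ by at most $B$. Subadditivity of $t^\alpha$ and Markov's inequality give, for large $N$,
\beq
\Prob(B\ge y)\le e^{-ca_N(y/\beta)^\alpha}\Big(1+\E\big[e^{c|J|^\alpha};|J|>\delta N^{3/2}\big]\Big)^{N^2}\le2e^{-ca_N(y/\beta)^\alpha}.
\label{big}
\eeq
If $B<x$ there are at most $K=x/(\beta\delta)$ large bonds. Given their positions and values, the other couplings are independent copies of $J^\circ$. Fill the deleted positions with fresh copies of $J^\circ$. With probability at least $2^{-K}$ these all lie in $[-2,2]$, and then they change the free energy by $o(1)$. Hence
\beq
\Prob(F_N\ge f)\le\Prob(B\ge x)+2^K\sum_{0\le j<x/\varepsilon}\Prob(B\ge j\varepsilon)\,\Prob\big(F^\circ\ge f-(j+2)\varepsilon\big).
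\eeq
At speed $a_N$ the Gaussian rate is $I$ if $\alpha=2/3$. If $\alpha<2/3$, it is zero up to $f_0$ and infinite above. Both functions are lower semicontinuous. Inserting (\ref{comp}) and (\ref{big}), and letting $N\to\infty$, $\varepsilon\to0$ and $c\uparrow\kappa_\alpha$, we obtain the upper bounds in (\ref{main}) and (\ref{heavy}).

For the lower bounds, let $F^-$ be the value of $F_N$ with all couplings of spin $1$ deleted. The event $\sum_{j>2}|J_{1j}|\le2N$ has probability at least $1/2$. On this event, keeping only the configurations that satisfy the bond $(1,2)$ gives
$F_N\ge F^-+\beta|J_{12}|N^{-3/2}-O(N^{-1/2})$. By independence, for large $N$,
\beq
\Prob(F_N\ge f)\ge\tfrac12\Prob(F^-\ge f+\varepsilon),\qquad
\Prob(F_N\ge f)\ge\tfrac12\Prob(F^-\ge f-y-\varepsilon)\,\Prob\big(\beta|J|>(y+2\varepsilon)N^{3/2}\big).
\label{low}
\eeq
For Gaussian couplings $\Prob(|F_N-F^-|>\varepsilon)$ is superexponentially small, and the proof of (\ref{comp}) applies equally to $F^-$. If $\kappa>0$ there is no large bond with probability tending to one, so $\liminf N^{-1}\ln\Prob(F^-\ge u)\ge-I(u)$ for $u>f_0$. Moreover $F^-\to f_0$ in probability for every law of $J$. This follows from the ordinary replacement with $U=g(F^-)$, whose total error is $O(\E\min\{J^2,|J|^3/\sqrt N\})\to0$. Finally, the lower limit (\ref{kappa}) is unchanged along a sequence $t={\rm const}\cdot N^{3/2}$, because the ratios of consecutive terms tend to one. We now apply (\ref{low}) with a minimizing $y$, using the first inequality if $y=0$, and taking $y=x$ if $\kappa=0$ or $\alpha<2/3$. Letting $\varepsilon\to0$ gives the lower bounds and the assertions about limits. This proves (I).

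\medskip
We turn to (II). From now on the Hamiltonian is $H(m)=\beta(2N)^{-1/2}\sum_{i,j}g_{ij}m_im_j$, with independent standard Gaussians $g_{ij}$ and $m\in[-1,1]^N$. Its covariance is $N\beta^2R^2/2$, where $R(m,m')=m\cdot m'/N$. This convention adds to $\ln Z$ an independent Gaussian of variance $\beta^2/2$, which affects neither $\Lambda$ nor a continuous rate.

For a function $\gamma\ge0$ on $[0,1]$ that is either a step function or a distribution function, let
\beq
\partial_t\phi_\gamma=-\frac{\beta^2}{2}\big(\phi_\gamma''+\gamma(t)\phi_\gamma'^2\big),\quad\phi_\gamma(1,y)=\ln2\cosh y,\qquad
\cP(\gamma)=\phi_\gamma(0,h)-\frac{\beta^2}{2}\int_0^1t\gamma(t)\,dt .
\eeq
Let $\gamma_{n,q}$ equal $n$ on $[0,q)$ and $1$ on $[q,1]$. The Cole-Hopf transformation gives $L(n,q)=n\cP(\gamma_{n,q})$. Talagrand's formulas \cite{Tal} are
\beq
\Lambda(n)=n\min_{\gamma\ge n}\cP(\gamma)\quad(0<n<1),\qquad\Lambda(n)=\max_{0\le q\le1}L(n,q)\quad(n\ge1),
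\label{tal}
\eeq
where the minimum is over distribution functions. A detailed proof of the first is in \cite[Theorem 2.1]{CGKLM}. Note that $L(1,q)=\Lambda(1)$ and $L(n,0)=n\Lambda(1)$.

The convex function $\Lambda$ has $\Lambda'(0+)=f_0$ by Gaussian concentration, and it is differentiable on $(0,1]$. For $n<1$, take the minimizer $\gamma$ at $n$. Then $n'\cP\big(n'+\frac{1-n'}{1-n}(\gamma-n)\big)$ touches $\Lambda(n')$ from above at $n'=n$, and $\cP$ is differentiable along segments \cite[Theorem 2]{WKC}. For $n=1$, weight the samples by $Z/\E Z$. This shifts $J_{ij}$ by $\beta\tau_i\tau_j/\sqrt N$, where the $\tau_i$ are independent signs of mean $\tanh h$. One sign changes $\ln Z$ by at most $2\beta^2$. Gaussian concentration and bounded differences give $\Lambda(1+t)+\Lambda(1-t)-2\Lambda(1)=O(t^2)$. Thus $f_1$ exists, and (\ref{tal}) gives
\beq
f_1=\max_q\partial_nL(1,q)\ge\Lambda(1).
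\label{f1}
\eeq

We shall use Cram\'er's tilting in the following form. Let $\psi$ be differentiable at $n>0$, with $\psi'(n)=f$. Given $\eta>0$, choose $0<t<\min(n,1)$ with $\psi(n\pm t)-\psi(n)\mp tf\le t\eta/2$, and choose $0<\delta<t\eta/4$. Suppose that for large $N$
\beq
\E e^{(n\pm t)NY_N}\le e^{N[\psi(n\pm t)+\delta]},\qquad\E e^{nNY_N}\ge e^{N[\psi(n)-\delta]} .
\label{tilt}
\eeq
The event $|Y_N-f|>\eta$ contributes at most $2e^{N[\psi(n)+\delta-t\eta/2]}$ to the last average, which is negligible. Therefore
\beq
\liminf N^{-1}\ln\Prob(Y_N\ge f-\eta)\ge\psi(n)-nf-(n+1)\eta .
\label{tilt2}
\eeq
With $Y_N=F_N$ and $\psi=\Lambda$, this matches Chernoff's bound at every level $f=\Lambda'(n)$. It covers $f_0<f<f_1$.

Above $f_1$ we fix the overlap before tilting. Many replicas with equal overlaps are used in \cite{Sub,CPS}, and the upper bound is in the spirit of the treatment of $n>1$ in \cite{Tal}. Let $Z_k(q,\varepsilon)$ be the part of $Z^k$ coming from $k$-tuples with $|R(\sigma^a,\sigma^b)-q|<\varepsilon$ for all $a\ne b$. Then
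\beq
\frac1N\ln\E Z_k(q,\varepsilon)^{n/k}\le L(n,q)+\frac{nk\beta^2\varepsilon^2}{4},\qquad0<n\le k .
\label{guerra}
\eeq
To see this, take independent standard Gaussians $z_0,\dots,z_N$ and define on $k$-tuples
\[
X=\sum_aH(\sigma^a)+k\beta q\sqrt{N/2}\,z_0,\qquad X'=\beta\sqrt q\sum_{a,i}z_i\sigma_i^a .
\]
The covariance of $X$ exceeds that of $X'$ by $(N\beta^2/2)\sum_{a,b}(R(\sigma^a,\tau^b)-q)^2\ge0$. Kahane's inequality \cite{Kah} states that, for weights $w\ge0$ and $0<s\le1$, the average $\E(\sum w\,e^{X-\E X^2/2})^s$ decreases when the covariance increases entrywise. Take $s=n/k$, with $w=\exp(\E X^2/2+h\sum_{a,i}\sigma_i^a)$ on the allowed tuples and $w=0$ elsewhere. On the allowed tuples $(\E X^2-\E X'^2)/2\le N\beta^2[k(1-q)^2+k^2\varepsilon^2]/4$. After using this bound we drop the constraint, and the sum with $X'$ factorizes over the sites. The variable $z_0$ contributes $e^{Nn^2\beta^2q^2/4}$ to the other side. This gives (\ref{guerra}).

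Choose a finite set $Q\subset(0,1]$ such that the intervals $(q-\varepsilon,q+\varepsilon)$, $q\in Q$, cover $[-\varepsilon/2,1]$. Colour each pair of configurations by such an interval containing its overlap, or by an extra colour if the overlap is below $-\varepsilon/2$. Overlap matrices are positive semidefinite, so a clique of the extra colour has at most $1+2/\varepsilon$ elements. By Ramsey's theorem there is $K=K(k,\varepsilon)$ such that every $K$-tuple contains a $k$-clique of some colour $q\in Q$. Summing over $K$-tuples, we get for every sample
\beq
Z^k\le\binom Kk\sum_{q\in Q}Z_k(q,\varepsilon).
\eeq
We can now apply Markov's inequality and (\ref{guerra}) with a different $n$ for each $q$. As $\varepsilon\to0$ this gives
\beq
\limsup\frac1N\ln\Prob(F_N\ge f)\le-\min_{0\le q\le1}\max_{1\le n\le k}[nf-L(n,q)] .
\label{upper}
\eeq
Put $I_q(f)=\sup_{n\ge1}[nf-L(n,q)]$. Since $L(n,q)\ge n^2\beta^2q/4$, the supremum is attained and is jointly continuous for $q>0$. For $f>\Lambda(1)$ it tends to $I_{q=0}(f)=\infty$ as $q\to0$, locally uniformly in $f$. Thus the minimum in (\ref{minmax}) is attained and is continuous for $f>f_1$. By compactness and monotonicity in $k$, the min-max in (\ref{upper}) converges to it as $k\to\infty$. This is the upper bound in (II).

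The lower bound rests on the fact that {\it minimality in $q$ forces the stability of the replica-symmetric solution}. We use the control representation of Auffinger and Chen \cite{AC}, in the martingale form of Mourrat \cite{Mou}. Let $W$ be a Brownian motion with filtration $\mathcal F_t$. For bounded adapted $u$, It\^o's formula gives
\beq
\phi_\gamma(t,y)\ge\E\Big[\phi_\gamma\Big(1,\,y+\beta^2\!\int_t^1\!\gamma u\,ds+\beta(W_1-W_t)\Big)-\frac{\beta^2}2\int_t^1\gamma u^2ds\,\Big|\,\mathcal F_t\Big].
\label{control}
\eeq
This needs $\gamma\ge0$ but no monotonicity. Let $S(a)=\inf_y[\ln2\cosh y-ay]$ be the entropy of a spin of mean $a$. Take for $u$ a martingale $M$ with $|M|\le1$, and use $\ln2\cosh y\ge M_1y+S(M_1)$. We obtain, for all $y$,
\beq
\phi_\gamma(t,y)-yM_t\ge\E\Big[\beta M_1(W_1-W_t)+S(M_1)+\frac{\beta^2}2\int_t^1\gamma M_s^2\,ds\,\Big|\,\mathcal F_t\Big].
\label{mart}
\eeq
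Given $(n,q)$, put $\gamma_*=\gamma_{n,q}$ and choose the martingale $M_t=\phi_{\gamma_*}'(t,X_t)$, where $dX_t=\beta^2\gamma_*M_t\,dt+\beta\,dW_t$ and $X_0=h$. Then $M_t=\tanh X_t$ for $t\ge q$, and (\ref{mart}) is an equality for $\gamma=\gamma_*$ and $y=X_t$. Define
\beq
D(t)=\frac{\beta^2}2\big(\E M_t^2-t\big),\qquad A(t)=\int_0^tD(s)\,ds,\qquad A=A(q).
\eeq
At $t=0$, equation (\ref{mart}) and its case of equality read
\beq
\cP(\gamma)\ge\cP(\gamma_*)+\int_0^1(\gamma-\gamma_*)D,\qquad
\cP(\gamma_*)=hM_0+\E[\beta M_1W_1+S(M_1)]+nA+\int_q^1D .
\label{tangent}
\eeq
In particular $\partial_n\cP(\gamma_{n,q})=A$. Suppose that $\partial_nL(n,q)=f$. Then $f=\cP(\gamma_*)+nA$ and $nf-L(n,q)=n^2A$. Taking $\gamma=\gamma_{n',t}$ in (\ref{tangent}) gives
\beq
n'f-L(n',t)\le n^2A-(n'-n)^2A-n'(n'-1)\,[A(t)-A].
\label{key}
\eeq

Now let $f>f_1$, and let $(n,q)$ be optimal in (\ref{minmax}). By (\ref{f1}) we have $n>1$, so $\partial_nL(n,q)=f$. Also $n^2A\ge f-\Lambda(1)>0$. If $A(t)>A$ for some $t$, the right side of (\ref{key}) is smaller than $n^2A$ for every $n'\ge1$. Then $I_t(f)<I_q(f)$, a contradiction. Hence
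\beq
A(t)\le A\qquad\text{for all }0\le t\le1 .
\label{stab}
\eeq
Since $D(1)<0$, it follows that $0<q<1$ and $\E M_q^2=q$.

We use (\ref{stab}) for $t<q$ to produce a magnetization vector of high energy, and for $t>q$ to evaluate the free energy around it. Let $\nu$ be the law of $M_q$, let $e_0=\beta\E M_qW_q$, and let $\mu_m$ be the empirical measure of the coordinates of $m$. In Appendix A we prove the following. For every $\delta'>0$ and every weak neighbourhood of $\nu$ there are sets $\cS_N\subset[-1,1]^N$, whose elements have $|m|^2=Nq$ and, for large $N$, have $\mu_m$ in that neighbourhood, such that
\beq
\liminf\frac1N\ln\E\exp\Big(n\max_{m\in\cS_N}H(m)\Big)\ge n(e_0+nA)-\delta' .
\label{cavity}
\eeq

The free energy around $m$ is given by a theorem of Chen, Panchenko and Subag \cite[Theorem 1]{CPS}, which we state for $|m|^2=Nq$. Define
\[
\TAP_{N,K}(m,\varepsilon)=\frac1{KN}\ln\sum e^{\sum_a[H(\sigma^a)-H(m)]},\qquad
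\TAP(\mu)=\inf_\zeta\Big\{\int\inf_y[\phi_\zeta(q,y)-ay]\,\mu(da)-\frac{\beta^2}2\int_q^1t\zeta(t)\,dt\Big\}.
\]
The sum is over $K$-tuples for which all $R(\sigma^a,m)$ and all $R(\sigma^a,\sigma^b)$, $a\neq b$, differ from $q$ by less than $\varepsilon$. The infimum is over distribution functions $\zeta$ on $[0,1]$. The theorem says that for any $c,\delta'>0$, if $\varepsilon$ is small enough and $K$ large enough, then for large $N$, with probability at least $1-e^{-cN}$, one has $|\TAP_{N,K}(m,\varepsilon)-\TAP(\mu_m)|<\delta'$ for all such $m$ simultaneously.

For a distribution function $\zeta$, (\ref{stab}) gives $\int_q^1(1-\zeta)D=\int_{(q,1]}[A(t)-A]\,d\zeta(t)\le0$. Hence (\ref{mart}) at $t=q$, followed by (\ref{tangent}), yields
\beq
\TAP(\nu)\ge\E[\beta M_1(W_1-W_q)+S(M_1)]+\int_q^1D=\cP(\gamma_*)-hM_0-e_0-nA .
\label{tap}
\eeq
The functions $a\mapsto\inf_y[\phi_\zeta(q,y)-ay]$ are concave with values in $[0,\ln2+\beta^2/2]$, so they are uniformly Lipschitz on compact subsets of $(-1,1)$. Since $\nu$ has no mass at $\pm1$, the functional $\TAP$ is continuous at $\nu$ among measures of second moment $q$.

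Fix an integer $k\ge n+1$ and put $Y_N=(kN)^{-1}\ln Z_k(q,\varepsilon)\le F_N$. We check (\ref{tilt}) with $\psi=L(\cdot,q)$. For small $\varepsilon$ the upper bounds follow from (\ref{guerra}). For the lower bound let $K$ be a large multiple of $k$, so that $Z_K^{1/K}\le Z_k^{1/k}$. The barycenter $\bar\sigma$ of a tuple counted in $\TAP_{N,K}(m,\varepsilon)$ satisfies $|\bar\sigma-m|^2/N\le1/K+3\varepsilon$, which controls the field term. Take the neighbourhood of $\nu$ small, $\varepsilon$ small and $K$ large. Then, outside an event of probability $e^{-cN}$,
\[
Y_N\ge\frac1N\max_{\cS_N}H+hM_0+\TAP(\nu)-2\delta' .
\]
For large $c$ the exceptional event contributes negligibly to the average in (\ref{cavity}), by the Cauchy-Schwarz inequality and the bound $\E\exp(2n\max_{[-1,1]^N}H)\le e^{CN}$. Thus (\ref{cavity}) and (\ref{tap}) give $\liminf N^{-1}\ln\E e^{nNY_N}\ge L(n,q)-(2n+1)\delta'$. For small $\delta'$ this completes (\ref{tilt}), and (\ref{tilt2}) is the required lower bound.

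To remove the shift $\eta$ in (\ref{tilt2}) we need the right side of (\ref{minmax}) to be continuous on $(f_0,\infty)$. Only the point $f_1$, when $f_1>f_0$, remains to be checked. In that case $\Lambda$ is not linear on $[0,1]$, so $f_1>\Lambda(1)$, and the maximum in (\ref{f1}) is attained at some $q_1>0$. Applying (\ref{tangent}) at $(1,q_1)$ gives, for $n\ge1$,
\[
L(n,q_1)\ge n\Lambda(1)+n(n-1)[f_1-\Lambda(1)]\ge\Lambda(1)+(n-1)f_1 .
\]
Thus $I_{q_1}(f_1)=f_1-\Lambda(1)$, which is the value of the first line of (\ref{minmax}) at $f_1$. Continuity follows from $f-\Lambda(1)\le\min_qI_q(f)\le I_{q_1}(f)$. This proves (II). Statement (III) is derived from (II) in Appendix B.

\medskip
In conclusion, the Gaussian probability of an unusually low free energy is correct, on the exponential scale, well beyond the class of couplings for which the moments of $Z$ exist. It ceases to be correct at the tail exponent $2/3$, where one bond becomes as cheap as a collective change of the whole sample. We have considered only deviations of the free energy per spin that stay finite as $N\to\infty$. For tails heavier than the threshold, it would be interesting to locate the crossover between (\ref{heavy}) and the Gaussian behaviour at deviations that shrink with $N$.

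\appendix

\section{Cavity Bound for the Magnetization Vector}

In this appendix we prove (\ref{cavity}). We use the scheme of Aizenman, Sims and Starr \cite{ASS} in the form developed by Panchenko \cite{Pan}, and we represent fractional moments by Poisson-Dirichlet weights as in \cite{CGKLM}.

Let $d$ be a large integer. Choose $a_1,\dots,a_d\in[-1,1]$ with mean square exactly $q$, whose empirical measure is within $O(d^{-1/2})$ of $\nu$ in quadratic Wasserstein distance. For this, take quantiles of $\nu$ and move them by $O(d^{-1/2})$ towards $0$ or towards $\pm1$, which is possible because $0<q<1$. For $N=dl+l'$ with $0\le l'<d$, let $\cS_N$ consist of the vectors whose first $l'$ coordinates equal $\sqrt q$ and whose other coordinates are a rearrangement of $l$ copies of $(a_1,\dots,a_d)$. Then $|m|^2=Nq$ on $\cS_N$ and $|\cS_N|\le d^N$. Moreover $\cS_N\times\cS_K\subset\cS_{N+K}$ when $d$ divides $K$.

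Put $b=d^{1/4}>n$ and $s=n/b$. Let $(u_j)$ be a Poisson process of intensity $su^{-1-s}du$, and let $v_j=u_j/\sum_iu_i$. For i.i.d.\ positive $X_j$, the process $(u_jX_j)$ has the law of $((\E X^s)^{1/s}u_j)$. This has three consequences:
\begin{itemize}
\item $\E\ln\sum v_jX_j=s^{-1}\ln\E X^s$.
\item The variance of $\ln\sum v_jX_j$ is at most $4\,{\rm Var}\ln\sum u_j<\infty$.
\item Two labels sampled with weights proportional to $v_jX_j$ differ with average probability $1-\E\sum v_j^2=s$.
\end{itemize}
Let $H^j$ be independent copies of $H$, and set $\psi_N=\E\ln\sum_jv_j\sum_{m\in\cS_N}e^{bH^j(m)}$. Then $\ln\E\exp(n\max_{\cS_N}H)\ge s\psi_N-sN\ln d$. Since $s\ln d\to0$, it suffices to prove
\beq
\liminf_{N\to\infty}\frac{\psi_N}{bN}\ge e_0+nA-O(d^{-1/4}).
\label{goal}
\eeq

The overlap of two states $(j,m)$ and $(j',m')$ is $r=1_{j=j'}R(m,m')$. Add to the exponent the perturbation $V_N=N^{1/4}\sum_{p\ge1}2^{-p}x_pg_p$. Here the $g_p$ are independent Gaussian fields of covariance $(r/q)^p$, and the $x_p$ are independent and uniform on $[1,2]$. The perturbation is i.i.d.\ across labels, and the perturbed quantity $\psi_N(x)$ differs from $\psi_N$ by $O(\sqrt N)$.

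Fix a multiple $K$ of $d$. Introduce independent Gaussian fields $H'$, $\mathbf z=(z_1,\dots,z_K)$ and $y$, where $H'$, each $z_i$ and $y$ have covariances $\beta^2N^2r^2/(2(N+K))$, $\beta^2r$ and $\beta^2r^2/2$. At $(m,\epsilon)\in\cS_N\times\cS_K$, the Hamiltonian of size $N+K$ has the covariance of $H'+\epsilon\cdot\mathbf z$ up to $O(1/N)$. The Hamiltonian of size $N$ has the covariance of $H'+\sqrt Ky$ up to $O(1/N)$. The covariances of $V_{N+K}$ and $V_N$ differ by $O(N^{-1/2})$. Gaussian interpolation therefore gives, uniformly in $x$,
\beq
\psi_{N+K}(x)-\psi_N(x)\ge\cA-o(1),\qquad
\cA=\E\ln\Big\langle\sum_{\epsilon\in\cS_K}e^{b\,\epsilon\cdot\mathbf z}\Big\rangle-\E\ln\big\langle e^{b\sqrt Ky}\big\rangle,
\eeq
where $\langle\cdot\rangle$ has weights proportional to $v_je^{bH'+V_N}$. Averaging over $x$ and telescoping, we get $\liminf\psi_N/N\ge\liminf\E_x\cA/K$.

The measure $\langle\cdot\rangle$ satisfies the Ghirlanda-Guerra identities asymptotically, and we recall why. Let $u$ be the coefficient of $g_p$, which is uniform on $[U,2U]$ with $U=2^{-p}N^{1/4}$. Let $\varphi(u)$ be the logarithm of the total weight. It is convex, has bounded variance, and satisfies $0\le\E\varphi'(u)\le2u$. We have
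\[
\E\langle(g_p-\langle g_p\rangle)^2\rangle=\E\varphi''(u),\qquad
\E|\varphi'(u)-\E\varphi'(u)|\le\E\varphi'(u+1)-\E\varphi'(u-1)+O(1).
\]
Averaging over $u$ gives $\E_x\E\langle|g_p-\E\langle g_p\rangle|\rangle=O(1)$. For a bounded function $G$ of the overlaps of $k$ replicas, Gaussian integration by parts then gives
\[
\E_x\Big|k\,\E\langle G\,r_{1,k+1}^p\rangle-\E\langle G\rangle\,\E\langle r_{12}^p\rangle-\sum_{a=2}^k\E\langle G\,r_{1a}^p\rangle\Big|=O(1/U)\to0 .
\]
Since $\cA$ is bounded, we can choose $x=x(N)$ so that these errors vanish for all $p$, $k$ and monomials $G$, while $\cA\le\E_x\cA+o(1)$. Pass to a subsequence that realizes $\liminf\E_x\cA$ and along which the overlap array converges in law.

We now use Panchenko's theory \cite[Theorems 1.7 and 2.13--2.17]{Pan}. An exchangeable positive semidefinite array that satisfies these identities has $r_{12}\ge0$. The law of its off-diagonal entries is determined by the law of $r_{12}$ and depends continuously on it. For finitely supported $r_{12}$ it is the law given by a Ruelle cascade.

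The functional $\cA$ is a uniform limit of averages of continuous functions of finitely many overlaps. To see this, as in \cite[Theorem 1.3]{Pan}, truncate each integrand from above and below and approximate the logarithm by a polynomial. The truncation error is uniformly small because the integrands and their inverses have bounded moments. Our limiting array has $\Prob(r_{12}=0)\ge s$. It therefore suffices to bound $\cA$ from below for finite cascades with top overlap $q$ whose overlap distribution function $\zeta$ satisfies $\zeta(0)\ge s$.

For such a cascade the standard recursion \cite[Theorem 2.9]{Pan} gives
\[
\cA=\Psi(0,0)-\frac{Kb^2\beta^2}2\int_0^qt\zeta(t)\,dt,\qquad
\partial_t\Psi=-\frac{\beta^2}2\big(\Delta\Psi+\zeta|\nabla\Psi|^2\big),\quad\Psi(q,\mathbf w)=\ln\sum_{\epsilon\in\cS_K}e^{b\,\epsilon\cdot\mathbf w}.
\]
Let $(\mathbf M,\mathbf W)$ consist of $K$ independent copies of $(M,W)$, and put $\gamma=b\zeta$, so that $n\le\gamma\le b$. Use the $K$-dimensional version of (\ref{control}) with the control $b\mathbf M$. For any random $\epsilon\in\cS_K$ it gives
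\[
\frac{\Psi(0,0)}b\ge\E\Big[\epsilon\cdot\Big(\beta^2\int_0^q\gamma\,\mathbf M_t\,dt+\beta\mathbf W_q\Big)-\frac{\beta^2}2\int_0^q\gamma\,|\mathbf M_t|^2dt\Big].
\]
Take for $\epsilon$ a point of $\cS_K$ nearest to $\mathbf M_q$. If $K$ was chosen large enough, the law of large numbers gives $\E|\epsilon-\mathbf M_q|^2=O(K/d)$. Replacing $\epsilon$ by $\mathbf M_q$ then costs $O(Kbd^{-1/2})$, with a constant independent of $d$ and $\zeta$. By the martingale property,
\[
\frac{\cA}{bK}\ge e_0+\int_0^q\gamma D-O(d^{-1/4}).
\]
Finally $\gamma$ is nondecreasing, so (\ref{stab}) and $A>0$ give $\int_0^q\gamma D=\gamma(0)A+\int_{(0,q]}[A-A(t)]\,d\gamma(t)\ge nA$. This proves (\ref{goal}), and hence (\ref{cavity}).

\section{The Gaussian Rate in Zero Field}

In this appendix we prove (III). Put $v=\beta^2q$ and $a=\beta^{-2}$. Let $\langle\cdot\rangle$ be the average with weight $e^{-y^2/2v}\cosh^ny$, and let $\tau_n(v)=\langle\tanh^2y\rangle$. The heat equation gives
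\beq
\ell(n,v):=L(n,q)-n\Lambda(1)=\frac{n(n-1)}2\int_0^v[\tau_n(v')-av']\,dv' .
\label{ell}
\eeq
Integration by parts gives
\beq
\tau_n(v)\le\langle y\tanh y\rangle=v\,[1+(n-1)\tau_n(v)].
\label{ibp}
\eeq

We first count the positive zeros of $\tau_n(v)-av$ for $n>1$. Another integration by parts shows that this function has the sign of
\[
\int_0^\infty y\,\omega(y)\,e^{-y^2/2v}dy,\qquad\omega(y)=\frac{\cosh^ny\,\tanh^2y}{y}-a\int_0^y\cosh^ny'\,dy' .
\]
By Descartes' rule for Laplace transforms \cite{PS}, the number of zeros is at most the number of sign changes of $\omega$. Since $\omega(0+)=0$, it is at most the number of sign changes of $\omega'$. With $t=\tanh y$ and $w=t/y$,
\beq
\frac{\omega'}{\cosh^ny}=(n-2)t^2w+2w-w^2-a=t^2w\,(n-2-\Theta),\qquad\Theta=\frac{a/w-2+w}{t^2}.
\label{omega}
\eeq

Suppose that $\beta\ge1$, so that $a\le1$. Then
\[
\Theta=\frac1w\Big(\coth y-\frac1y\Big)^2\Big[1-\frac{1-a}{(1-w)^2}\Big].
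\]
All three factors are nondecreasing in $y$, and the first two are positive and strictly increasing. Hence $\omega'$ changes sign at most once if $n\ge2$. For $1<n<2$ put $\theta=2-n$. The derivative of the middle expression in (\ref{omega}) is
\[
|w'|\,[\theta t^2-2(1-w)]-2\theta wt(1-t^2),\qquad|w'|=(w-1+t^2)/y\le wt .
\]
The bracket is at most $\theta(t^2-2+2w)$, so the derivative is negative provided that $3t^2+2w<4$. With $\xi=2y$ this condition reads $\xi(\cosh\xi+7)-4\sinh\xi>0$. It holds because the power series of the left side is at least $4\xi-\xi^3/6+\xi^5/120>0$.

Thus for $\beta\ge1$ and $n>1$ the function $\tau_n(v)-av$ has at most one positive zero. It is negative at $v=\beta^2$, so $L(n,\cdot)$ has a unique maximizer. By (\ref{tal}), $\Lambda$ is differentiable on $(1,\infty)$, and hence on $(0,\infty)$. Its derivative runs from $f_0$ to infinity, so (\ref{tilt2}) gives $I=\Lambda^*$.

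Suppose from now on that $\beta<1$. By (\ref{ibp}) we have $\tau_1(v)\le v$, so (\ref{f1}) and (\ref{ell}) give $f_1=\Lambda(1)$. Then $\Lambda$ is linear on $[0,1]$ and $f_0=f_1$. For $x>0$ we obtain
\[
I(f_0+x)=\min_{0<v\le\beta^2}\ \max_{n\ge1}\,[nx-\ell(n,v)].
\]
The function $G(u)=u^2/(4\beta^2)+u/2+\frac12\ln(1-u)$ has a nondegenerate maximum on $[0,1)$ at $u_0=1-\beta^2$, with $G(u_0)=I_0>0$. Given $v>0$, choose $n>1$ so that $\mu=\sqrt{n(n-1)}$ equals $u_0/v$. Since $\mu>n-1$, equation (\ref{ibp}) gives $\tau_n(v')<v'/(1-\mu v')$ for $0<v'\le v$. Inserting this in (\ref{ell}) gives $-\ell(n,v)>G(u_0)$. By continuity, for each $v_0>0$ the inner maximum exceeds $I_0$ by a fixed amount on $v\ge v_0$.

For small $v$ put $n=u/v$, and use $\ln\cosh y=y^2/2-y^4/12+O(y^6)$ together with $\ln\cosh y\le y^2/2$. Uniformly for $u$ near $u_0$,
\beq
nx-\ell(n,v)=G(u)+\frac{ux}v+\frac{uv}4\Big[\frac1{(1-u)^2}-\frac1{\beta^2}\Big]+O(v^2).
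\label{expand}
\eeq
Taking $u=u_0$ shows that the inner maximum is at least
\beq
I_0+\frac{u_0x}v+\frac{u_0^2v}{4\beta^4}-O(v^2).
\label{lowv}
\eeq
For small $v_0$, the minimum of (\ref{lowv}) over $v\le v_0$ is $I_0+\beta^{-2}u_0^{3/2}\sqrt x+O(x)$. Conversely, take $v=2\beta^2\sqrt{x/u_0}$. Then (\ref{expand}) has a local maximum in $u$ near $u_0$, with the same value up to $O(x)$. By (\ref{key}) with $t=q$, a stationary point in $n$ with a positive value is the global maximum. This proves (\ref{jump}).

It remains to locate the window. We have $1/w=\sum_{j\ge0}c_jt^{2j}$ with $c_j=1/(2j+1)$, a log-convex sequence. By Kaluza's theorem \cite{Kal}, the reciprocal of such a series has the form $w=1-\sum_{j\ge1}b_jt^{2j}$ with $b_j\ge0$. Multiplying the two series gives $b_j\le c_j$. Since $a>1$, the function
\[
\Theta=\frac{a-1}{t^2}+\sum_{j\ge1}(ac_j-b_j)\,t^{2j-2}
\]
is strictly convex in $t^2$. Hence $\tau_n(v)-av$ has at most two positive zeros, as was found numerically in \cite{PR2}. It is negative near $0$ and at $\beta^2$, so $\ell(n,\cdot)$ has at most one local maximum with $v>0$.

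The convex function $\Lambda(n)-nf_0$ vanishes on an interval $[0,n_c]$, with $1\le n_c<\infty$, and is positive beyond it. For $n>n_c$ the maximizer in (\ref{tal}) is unique, so $\Lambda$ is differentiable there. Put $x_c=\Lambda'(n_c+)-f_0$. Then $I(f_0+x)=\Lambda^*(f_0+x)$ for $x>x_c$ by (\ref{tilt2}), while $\Lambda^*(f_0+x)=n_cx$ on $[0,x_c]$. Since $\Lambda^*$ is continuous at $f_0$, equation (\ref{jump}) forces $x_c>0$. It follows that $n_c>1$, and the equality $I=\Lambda^*$ extends to $x_c$ by continuity.

Finally, $I\ge\Lambda^*$ by Chernoff's bound. Suppose that $I(f_0+x)=n_cx$ for some $x>0$, and let $v>0$ be optimal. Then $nx-\ell(n,v)\le n_cx$ for all $n\ge1$, while $\ell(n_c,v)\le0$. Thus $\ell(n_c,v)=0$, so $v$ is the unique positive maximizer at $n_c$, and $x=\partial_n\ell(n_c,v)$. The right derivative of the maximum in (\ref{tal}) is the largest derivative among the maximizers, so $x=x_c$. The inequality $I>\Lambda^*$ is therefore strict for $0<x<x_c$, which completes the proof of (III).

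\end{document}
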